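# Pointwise Adaptation to Anisotropy and Orientation in Regression with Two-Sided Nonregular Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the errors of a nonparametric regression model lie in $[-a,a]$, with mass of order $z^\alpha$ within distance $z$ of each endpoint. We choose the size, shape and orientation of the window of a local polynomial mid-range from the data, knowing neither $a$ nor $\alpha$, apart from a lower bound on $\alpha$. We assume that near the point of estimation the regression function is bounded and the covariate density is bounded above and away from zero. For $\alpha<2$, one estimator then attains the pointwise minimax rate, with no logarithmic factor, on all anisotropic Hölder classes up to a given order, with unknown axes and an unknown number of relevant directions. A logarithm cannot be avoided if $\alpha>2$, or if smoothness is assumed only at the point itself.

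## 1 Introduction

Consider first a regression model $Y=r(X)+\varepsilon$ whose errors lie in a known interval $[-a,a]$, with mass of order $z^\alpha$ within distance $z$ of either endpoint. Given $n$ observations, let $\hat u_b$ and $\hat\ell_b$ be the largest and the smallest response with covariate within distance $b$ of a point $x\in\mathbb R^d$. Müller and Wefelmeyer (2010) estimate $r(x)$ by the local mid-range $(\hat\ell_b+\hat u_b)/2$. For a Hölder exponent $\beta_0\le1$ they obtain the rate $n^{-\beta_0/(\alpha\beta_0+d)}$, with a bandwidth that depends on $\alpha$ and $\beta_0$. They remark that $\hat u_b-a$ and $\hat\ell_b+a$ both estimate $r(x)$, and that averaging them leads back to the mid-range.

The difference of these two estimators is also informative. The first increases with $b$ and the second decreases. If both are within $\delta$ of $r(x)$ for some bandwidth, then so is their common value at any bandwidth where they meet. This suggests choosing a window in which the responses have range $2a$, a rule that needs no critical values.

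The argument depends on knowing $a$ and on the windows being nested. We ask what remains of it when both conditions fail. If $r$ is smoother in some directions than in others, and these directions are unknown, we must choose among polynomially many thin windows through $x$. Several of them may show the correct range and still disagree about $r(x)$.

For other error distributions, such choices are known to cost a logarithm.

- With regular errors, this is so for unknown smoothness (Lepski 1990, Brown and Low 1996). It is also so for unknown orientation alone (Lepski and Serdyukova 2014, Serdyukova 2026).
- With one-sided nonregular errors and $d=1$, Jirak, Meister and Reiß (2014) show that the best adaptive pointwise rate is $(\log n/n)^{\beta_0/(\alpha\beta_0+1)}$; see also Chichignoud (2012).

Boundary estimators carry over to two-sided errors by averaging the two boundaries, as in Drees, Neumeyer and Selk (2019). The rate of Jirak, Meister and Reiß is therefore also available in our model, and it is the best published adaptive rate that we know of.

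We show that with two nonregular boundaries neither the smoothness nor the orientation costs a logarithm, even if $a$ is unknown. Suppose that on a ball around $x$ the covariate density is bounded above and away from zero, and that $r$ is a bounded function of $l\le d$ unknown orthogonal directions, with Hölder exponents $\beta_1,\dots,\beta_l$. We construct an estimator $\hat r$ with

$$\big(E|\hat r-r(x)|^q\big)^{1/q}=O\big(n^{-\beta/(\alpha\beta+1)}\big),\qquad \frac1\beta=\frac1{\beta_1}+\dots+\frac1{\beta_l}.$$

Apart from the ball, it uses only upper bounds on the $\beta_j$ and on $q/\alpha$. This is Theorem 3. It follows from an oracle inequality over bandwidth matrices, Theorem 2, which is our main result.

In Section 2 we define the estimator for a given window. In Section 3 we construct upper confidence bounds for $a$ that need no smoothness of $r$. In Section 4 we choose the window. In Section 5 we show that the rate is minimax for $\alpha<2$, and describe two situations in which the logarithm returns.

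## 2 A single window

We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, from the model $Y=r(X)+\varepsilon$ with independent $X$ and $\varepsilon$, and $n\ge3$. Take $x=0$. Write $B$ for the closed Euclidean unit ball and $|Q|$ for the volume of a set $Q$. We use only observations with covariates in $\mathcal X=3B$. Any other ball reduces to this one by scaling.

**Assumption G** *The covariate has a density $g$ with $0<g_0\le g\le g_1$ on $\mathcal X$.*

**Assumption F$_\alpha$** *For constants $\alpha>0$, $c_0>0$ and $c_1\ge1$, and for both signs,*
$$c_0z^\alpha\le P(\pm\varepsilon>a-z)\le c_1z^\alpha,\qquad 0\le z\le1.$$

**Assumption L** *We have $a\le L$, and $|r|\le L$ on $\mathcal X$.*

Symmetry of $\varepsilon$ is not needed. Without it, $r$ is the midpoint of the conditional support.

Set $\varphi(z)=\min(z_+,1)^\alpha$. For all real $y$ and $e$, Assumption F$_\alpha$ gives

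$$c_0\varphi(|y|-e)\le P(|\varepsilon+y|>a+e)\le2c_1\varphi(|y|-e).\tag{2.1}$$

We also have

$$\varphi(jz)\le j^\alpha\varphi(z),\qquad \varphi(z_1+\dots+z_j)\le j^\alpha\sum_{i=1}^j\varphi(z_i),\qquad j\ge1.\tag{2.2}$$

Fix integers $p\ge0$ and $k\ge1$. Let $\Pi_p$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$, and let $\nu$ be its dimension. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,p,k$, on the constants in the assumptions, and on the order $q$ of the risk.

A *window* is a parallelepiped $W\subset\mathcal X$ centered at zero. Cutting each edge into $m=16dp^2+1$ equal parts divides it into $m^d$ *cells*. By Markov's inequality for derivatives, a polynomial $\pi\in\Pi_{2p}$ fulfills $|\partial_j\pi|\le8p^2\sup|\pi|$ on the unit cube. Hence its oscillation on a cell of $W$ is at most $\frac12\sup_W|\pi|$. Let $\delta$ be real. If each cell contains a point with $\pi\le\delta$ and a point with $\pi\ge-\delta$, it follows that

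$$\sup_W|\pi|\le2\delta.\tag{2.3}$$

A one-dimensional bound of this kind underlies Theorem 3.1 of Jirak, Meister and Reiß (2014).

Let $A$ be any statistic with values in $[0,4L]$, regarded as an estimator for $a$, and set $\eta=|A-a|$. For $\pi\in\Pi_{2p}$, a positive integer $h$ and a real $\delta$, consider two conditions.

(a) Fewer than $h$ observations in $W$ have $|Y_i-\pi(X_i)|>A+\delta$.

(b) In each cell, and for each sign, at least $h$ observations have $\pm(Y_i-\pi(X_i))\ge A-\delta$.

Suppose $\pi$ fulfills (b) with $(h,\delta)$, and $\pi'$ fulfills (a) with $(h',\delta')$, where $h'\le h$. Then each cell contains a covariate at which $\pi-\pi'\le\delta+\delta'$, and one at which $\pi-\pi'\ge-\delta-\delta'$. By (2.3),

$$\sup_W|\pi-\pi'|\le2(\delta+\delta').\tag{2.4}$$

Let the *discrepancy* $D_W(\pi)$ be the smallest $\delta\ge0$ such that (a) and (b) hold with a common $h\ge k$. Suppose each cell contains at least $k$ observations. Then $D_W$ is finite and continuous. Using (b) for the polynomial with the larger $h$, we get from (2.4) that

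$$\sup_W|\pi-\pi'|\le2\big(D_W(\pi)+D_W(\pi')\big).\tag{2.5}$$

Hence $D_W$ attains its minimum $\hat D_W$ on $\Pi_{2p}$. Let $\hat\pi_W$ be the lexicographically first minimizer, and set

$$\hat r_W=\hat\pi_W(0).$$

If some cell contains fewer than $k$ observations, set $\hat D_W=\infty$ and $\hat r_W=0$. Otherwise $D_W(0)\le A+2L$, so by (2.5) we always have $|\hat r_W|\le24L$.

The estimator is a polynomial mid-range in which some extreme residuals are discarded. Their number is chosen by a discrepancy principle in the sense of Morozov (1966). Meister and Reiß (2013) fit local polynomials under a known error support, with a deterministic bandwidth.

We now bound the discrepancy of a non-random $\pi\in\Pi_{2p}$ that is close to $r$ on most of $W$. Set $C_0=32m^dc_1g_1/(c_0g_0)$. Suppose that $e\ge0$, $\lambda>0$ and $0<z\le1$ fulfill

$$n\int_W\varphi(|r-\pi|-e)\le\lambda,\qquad n|W|z^\alpha\ge C_0\lambda.\tag{2.6}$$

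We aim at an exceptional probability $Ce^{-c\lambda}$. We may therefore take $\lambda$ so large that $h=\lceil4c_1g_1\lambda\rceil$ lies between $k$ and $8c_1g_1\lambda$.

By (2.1), the number of observations in $W$ with $|Y_i-\pi(X_i)|>a+e$ is binomial with mean at most $h/2$. The part of $W$ on which $|r-\pi|>e+z$ has volume at most $\lambda/(nz^\alpha)$, which is less than half the volume of a cell. Hence, for each cell and each sign, the number of observations with $\pm(Y_i-\pi(X_i))\ge a-e-2z$ is binomial with mean at least
$$c_0g_0n|W|z^\alpha/(2m^d)\ge2h.$$
Chernoff's inequalities and (2.5) give the following. The exceptional event does not involve $A$.

**Lemma 1** *Under Assumptions G, F$_\alpha$, L and condition (2.6), with probability at least $1-Ce^{-c\lambda}$,*
$$\hat D_W\le D_W(\pi)\le e+2z+\eta\qquad\text{and}\qquad|\hat r_W-\pi(0)|\le4(e+2z+\eta).$$

## 3 The error range

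For $Q\subset\mathcal X$ and real $e$, set

$$\rho(Q)=\min_{\pi\in\Pi_p}\max_{X_i\in Q}|Y_i-\pi(X_i)|,\qquad \Lambda(Q,e)=\inf_{\pi\in\Pi_p}n\int_Q\varphi(|r-\pi|-e),$$

with $\rho(Q)=0$ if $Q$ contains no covariate. For $p=0$, $\rho(Q)$ is half the range of the responses in $Q$.

We first show that if $\Lambda(Q,e)\ge\lambda>0$, then $\rho(Q)$ exceeds $a+e$ with a probability that can be bounded below in terms of $\lambda$. This is trivial for $a+e<0$, so let $a+e\ge0$. We use the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001).

Each observation in $Q$ defines a closed convex set $\{\pi:|Y_i-\pi(X_i)|\le a+e\}$ in $\Pi_p\cong\mathbb R^\nu$. Call a sample *feasible* if these sets intersect, that is, if $\rho(Q)\le a+e$. Its *outcome* is the point of smallest Euclidean norm in the intersection, or "infeasible".

Some subsample of size at most $\nu+1$ has the same outcome. This follows from Helly's theorem, applied in the feasible case to the sets together with the open ball of all points of smaller norm. Hence there are at most $\nu+1$ observations whose individual deletion changes the outcome.

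Now take a sample whose size is Poisson with mean $tn/2$. By (2.1), the expected number of observations in $Q$ that violate any given $\pi$ is at least $tc_0g_0\lambda/2$. Adding an observation that violates the current outcome changes that outcome. The Mecke equation (Last and Penrose 2018, Theorem 4.1) therefore gives

$$P(\text{feasible})\;tc_0g_0\lambda/2\le\nu+1.$$

For $t=4(\nu+1)/(c_0g_0\lambda)$, the sample is thus infeasible with probability at least $1/2$. We pass from this to a Poisson sample of mean size $n/2$.

- If $t\ge1$, keep each observation with probability $1/t$. An infeasible subsample of size at most $\nu+1$ survives with probability at least $t^{-\nu-1}$.
- If $t<1$, the new sample contains $\lfloor1/t\rfloor\ge1/(2t)$ independent samples of mean size $tn/2$.

In both cases the new sample is feasible with probability at most $\exp(-c\min(\lambda,\lambda^{\nu+1}))$. Under Poisson sampling, disjoint sets $Q$ behave independently. Subsamples of feasible samples are feasible, and the Poisson size is at most $n$ with probability at least $1/2$. Returning to sample size $n$ therefore costs at most a factor 2.

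**Lemma 2** *Let Assumptions G and F$_\alpha$ hold. If $Q_1,\dots,Q_K\subset\mathcal X$ are disjoint and $\Lambda(Q_j,e)\ge\lambda>0$ for all $j$, then*
$$P\Big(\max_j\rho(Q_j)\le a+e\Big)\le2\exp\big(-cK\min(\lambda,\lambda^{\nu+1})\big).$$

**Bandwidth matrices.** Call a symmetric positive definite matrix $H$ *admissible* if its operator norm is at most 1 and
$$1/n\le\det H\le(\log n)^{-2}.$$
Its window is $W_H=H[-1/d,1/d]^d\subset HB$. Define a bias term, a stochastic term and a maximal half-range by

$$\omega_H=\sup_{u}\min_{\pi\in\Pi_p}\sup_{(u+HB)\cap\mathcal X}|r-\pi|,\qquad\sigma_H=(n\det H)^{-1/\alpha},\qquad M_H=\max_u\rho\big((u+HB)\cap\mathcal X\big),$$

where $u$ runs over $\mathbb R^d$. Clearly $M_H\le a+\omega_H\le2L$.

Set $\zeta(H,H')=\max(\|H^{-1}H'\|,\|H'^{-1}H\|)$. This is the smallest factor by which each of the ellipsoids $HB$ and $H'B$ must be enlarged to contain the other. Let $\mathcal H$ be a maximal set of admissible matrices with $\zeta>2$ for any two distinct members.

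Fix $H$ and $y\ge1$. The matrices $H^{-1}H'$ with $H'\in\mathcal H$ and $\zeta(H,H')\le y$ have norm at most $y$, and so have their inverses. Any two of them are more than $1/y$ apart, since otherwise the corresponding $\zeta$ would be at most 2. Comparing volumes in $\mathbb R^{d^2}$ gives

$$\#\{H'\in\mathcal H:\zeta(H,H')\le y\}\le(3y^2)^{d^2}.\tag{3.1}$$

In particular, $\mathcal H$ has at most $(3n^2)^{d^2}$ members.

**An upper confidence bound.** Tile $\mathbb R^d$ with translates of $W_H$, and call those that meet $B$ *blocks*. They lie in $\mathcal X$, and their number $K$ is at least $c/\det H$. Let $\mu_H$ be a median of the values $\rho(Q)$ over the blocks $Q$. Set

$$U_H=2M_H-\mu_H,\qquad\hat a=\min_{H\in\mathcal H}U_H.$$

Then $0\le M_H\le U_H\le4L$. In the following three steps, random inequalities hold outside events of probability at most $Ce^{-cK}$.

First we fix a level. Letting $e\uparrow-a$ in (2.1) with $y=0$ shows that $\varphi(a)\ge1/(2c_1)$. Hence every block has $\Lambda(Q,-a)\ge\theta$, where
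$$\theta=\min\{(2/d)^d/(2c_1),\,1/(16c_1g_1)\}.$$
Let $z_0\in[0,a]$ be the infimum of all $z>0$ for which at least $K/8$ blocks have $\Lambda(Q,-z)\ge\theta$. If $z_0=0$, then Lemma 2 with $e\uparrow0$ gives $U_H\ge M_H\ge a$.

Next let $z_0>0$. At least $K/8$ blocks have $\Lambda(Q,-2z_0)\ge\theta$, and hence $\Lambda(Q,-z_0/4)\ge8^{-\alpha}\theta$ by (2.2). Lemma 2 gives
$$M_H>a-z_0/4.$$
On the other hand, more than $7K/8$ blocks have a polynomial $\pi_Q\in\Pi_p$ with $n\int_Q\varphi(|r-\pi_Q|+z_0/2)<\theta$. By (2.1), the total number of observations in these blocks with $|Y_i-\pi_Q(X_i)|>a-z_0/2$ is binomial with mean at most $K/8$. By Chernoff's inequality it is at most $K/4$. More than $5K/8$ blocks then have $\rho(Q)\le a-z_0/2$. Hence $\mu_H\le a-z_0/2$, and again $U_H\ge a$.

Finally we bound $\mu_H$ from below. Let $z=C'\sigma_H$ for a large constant $C'$. If $z>1$, then $\mu_H\ge0\ge a-Lz$. If $z\le1$, every block has $\Lambda(Q,-z)\ge(2/d)^dC'^\alpha$. Apply Lemma 2 to each of the at most $2^K$ sets of $\lceil K/2\rceil$ blocks. For $C'$ large enough, this gives $\mu_H>a-z$.

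We have proved the first part of the next theorem. The second follows by summing over $\mathcal H$, since $n^{2d^2}e^{-c(\log n)^2}$ decreases faster than any power of $n$, while $\sigma_H\ge n^{-1/\alpha}$.

**Theorem 1** *Under Assumptions G, F$_\alpha$ and L, each admissible $H$ fulfills*
$$P\big(a\le U_H\le a+2\omega_H+C\sigma_H\big)\ge1-Ce^{-c/\det H}.$$
*Moreover, for $q\ge1$,*
$$\big(E|\hat a-a|^q\big)^{1/q}\le C\min_{H\in\mathcal H}(\omega_H+\sigma_H).$$

We do not claim that this rate is optimal for $a$. It is the accuracy needed below.

## 4 Choosing the window

From now on $A=\hat a$. We compare two bandwidth matrices through a window that contains both of theirs.

Let $H,H'\in\mathcal H$. The singular value decomposition of $H^{-1}H'$ yields an invertible matrix $T$ and vectors $b,b'\in(0,1]^d$ such that, with $T_b=T\operatorname{diag}(b)$,

$$HB=T_bB,\qquad H'B=T_{b'}B,\qquad\max(b_j,b'_j)=1\quad\text{for all }j.$$

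Fix one such $T$ for each unordered pair. Let $I=[-d^{-1/2},d^{-1/2}]^d$ be the cube inscribed in $B$. The *joint window* is $V=TI$. It lies in $HB+H'B\subset\mathcal X$, and

$$W_H\subset T_bI\subset HB,\qquad W_{H'}\subset T_{b'}I\subset H'B.\tag{4.1}$$

Write $\hat r_H$ and $\hat r_{H,H'}=\hat r_{H',H}$ for the estimators of Section 2 on $W_H$ and on $V$. With $\kappa=30\nu$, set

$$S_H=\max\big(\hat D_{W_H},\,M_H-\hat a\big),\qquad\Delta_H=\max_{H'\in\mathcal H}\big(|\hat r_{H'}-\hat r_{H,H'}|-\kappa S_{H'}\big)_+.$$

Let $\hat H$ minimize $\Delta_H+\kappa S_H$ over $\mathcal H$. Our estimator is $\hat r=\hat r_{\hat H}$. Inserting $\hat r_{H,\hat H}$, we see that every $H\in\mathcal H$ fulfills

$$|\hat r-\hat r_H|\le(\Delta_H+\kappa S_{\hat H})+(\Delta_{\hat H}+\kappa S_H)\le2(\Delta_H+\kappa S_H).\tag{4.2}$$

The form of this rule and inequality (4.2) are taken from Goldenshluger and Lepski (2008, 2011). Joint windows appear in Kerkyacharian, Lepski and Picard (2001). In the usual pointwise rules, the place of $S_H$ is taken by a bound on the stochastic error, inflated so that it holds for all windows at once. This inflation produces the logarithm. Our $S_H$ is an observed discrepancy with no inflation, and we must show that $\Delta_H$ is nevertheless small.

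Fix $H,H'\in\mathcal H$ and $\tau\in[\sigma_H,1]$. Set

$$N=\prod_j\frac1{b'_j},\qquad N^*=\prod_j\frac1{b_j},\qquad s=\Big(\frac\tau{\sigma_H}\Big)^\alpha NN^*,\qquad\gamma=\frac k{6(\nu+1)}.$$

Note that $\zeta(H,H')\le NN^*$ and $n\tau^\alpha\det H'=s/N^2$. We shall prove that

$$P\Big(|\hat r_{H'}-\hat r_{H,H'}|>\kappa S_{H'}+C(\omega_H+\tau+\eta)\Big)\le Cs^{-\gamma}.\tag{4.3}$$

The bias $\omega_{H'}$ does not appear here and may be large. In the proof we may assume that $s$ exceeds a large constant. Put

$$\lambda=\begin{cases}s^{1/6},&N<s^{1/3},\\ N^{-1/(2\nu+2)},&N\ge s^{1/3}.\end{cases}$$

In both cases $N\min(\lambda,\lambda^{\nu+1})\ge s^{1/6}$.

**Slices of the joint window.** Let $J=\{j:b'_j<1\}$. Write the points of $V$ as $T(v,w)$, where $v$ collects the coordinates in $J$ and $w$ the others. Regard functions on $V$ as functions of $(v,w)$. If one group of coordinates is empty, its cube is a single point.

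For $e\ge0$, call $v$ *$e$-good* if some polynomial $\pi_v$ in $w$ of degree at most $p$ fulfills

$$n|V|\operatorname{ave}_w\varphi\big(|r(v,w)-\pi_v(w)|-e\big)\le N\lambda,\tag{4.4}$$

where ave denotes the uniform average. Divide the $v$-cube into $m^{|J|}$ congruent cells. Let $e_0\in[0,L]$ be the infimum of all $e\ge0$ for which each cell contains an $e$-good point.

If $0\le e<e_0$, some cell contains no $e$-good point. Cut its $j$-th edge into $\lceil1/b_j'\rceil$ equal parts for $j\in J$, and leave $w$ free. This gives between $N$ and $2^dN$ disjoint slices $Q$ of $V$. By (4.1), each lies in a translate of $H'B$. Since (4.4) fails for all $v$ in the cell and all polynomials, integration over $v$ gives $\Lambda(Q,e)\ge\lambda/(2m)^d$.

By Lemma 2, $P(M_{H'}\le a+e)\le2\exp(-cs^{1/6})$. Letting $e\uparrow e_0$, we find that outside an event of this probability,

$$e_0\le S_{H'}+\eta.\tag{4.5}$$

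For $e_0=0$ this holds trivially.

**A polynomial for the joint window.** Now let $e=e_0+\tau$, and pick an $e$-good point in each cell of the $v$-cube. By (2.3), which also holds in lower dimension, a polynomial in $v$ of degree at most $p$ is bounded on the cube by twice its maximal modulus at these points. They therefore contain a system of interpolation nodes for such polynomials.

Choose among them a system $v_1,\dots,v_{\nu'}$, $\nu'\le\nu$, with the largest absolute Vandermonde determinant. By Cramer's rule, its Lagrange polynomials $\ell_i$ are bounded by 1 at the picked points, and hence by 2 on the cube. Define

$$\pi_0(v,w)=\sum_i\ell_i(v)\pi_{v_i}(w),\qquad e_1=(2\nu+1)\omega_H+2\nu e.$$

Both are non-random, and $\pi_0\in\Pi_{2p}$.

Since $b_j=1$ for $j\in J$, the section of $V$ with fixed $w$ lies in a translate of $HB$. Hence $r(\cdot,w)$ is within $\omega_H$ of a polynomial of degree at most $p$. It is therefore within $(2\nu+1)\omega_H$ of $\sum_i\ell_i(\cdot)r(v_i,w)$. It follows that

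$$|r(v,w)-\pi_0(v,w)|-e_1\le2\sum_i\big(|r(v_i,w)-\pi_{v_i}(w)|-e\big)_+.$$

The right side does not depend on $v$. The set $T_{b'}I$ contains $W_{H'}$, is obtained from $V$ by restricting $v$ only, and has volume $|V|/N$. With $C_1=\nu(2\nu)^\alpha$, relations (2.2) and (4.4) thus give

$$n\int_V\varphi(|r-\pi_0|-e_1)\le C_1N\lambda,\qquad n\int_{W_{H'}}\varphi(|r-\pi_0|-e_1)\le C_1\lambda.\tag{4.6}$$

On the event (4.5) we have

$$e_1\le2\nu S_{H'}+C(\omega_H+\tau+\eta).\tag{4.7}$$

Define $z$ by $n|W_{H'}|z^\alpha=C_0C_1\lambda$. If $N<s^{1/3}$, then $n\tau^\alpha\det H'>s^{1/3}=\lambda^2$, so $z\le\tau$ for large $s$. If $N\ge s^{1/3}$, then $\lambda$ is small for large $s$, and $z\le1$ because $n\det H'\ge1$. Since $|V|\ge N|W_{H'}|$, Lemma 1 applies to $V$ with $C_1N\lambda$ in place of $\lambda$. Outside an event of probability $C\exp(-cs^{1/6})$,

$$|\hat r_{H,H'}-\pi_0(0)|\le4(e_1+2z+\eta).\tag{4.8}$$

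It remains to compare $\hat r_{H'}$ with $\pi_0(0)$.

**Few slices.** Let $N<s^{1/3}$. By (4.6), Lemma 1 also applies to $W_{H'}$, with exceptional probability $C\exp(-cs^{1/6})$. Together with (4.8) it gives

$$|\hat r_{H'}-\hat r_{H,H'}|\le8(e_1+2\tau+\eta).$$

Now (4.3) follows from (4.7).

**Many slices.** Let $N\ge s^{1/3}$, so that $\lambda^k\le s^{-\gamma}$. The event in (4.3) can occur only if $S_{H'}$ is finite. Then $\hat\pi_{W_{H'}}$ fulfills (b) with some $h\ge k$ and with $\delta=S_{H'}$. We use the fact that a binomial variable with mean at most $C\lambda$ reaches $k$ with probability at most $(C\lambda)^k$.

Suppose first that $z\le e_1$. By (2.1) and (4.6), outside an event of probability $C\lambda^k$, fewer than $k$ observations in $W_{H'}$ have $|Y_i-\pi_0(X_i)|>a+e_1$. So $\pi_0$ fulfills (a) with $(k,e_1+\eta)$, and (2.4) gives
$$|\hat r_{H'}-\pi_0(0)|\le2(S_{H'}+e_1+\eta).$$
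With (4.8) we get

$$|\hat r_{H'}-\hat r_{H,H'}|\le14e_1+2S_{H'}+6\eta.$$

Since $28\nu+2\le\kappa$, relation (4.7) yields (4.3).

Suppose now that $z>e_1$. By (2.2),

$$\varphi(|r-\pi_0|+z)\le2^\alpha\big(\varphi(|r-\pi_0|-e_1)+(2z)^\alpha\big).$$

By (2.1), (4.6) and the definition of $z$, the expected number of observations in $W_{H'}$ with $|Y_i-\pi_0(X_i)|>a-z$ is at most $C\lambda$. Outside an event of probability $C\lambda^k$, the polynomial $\pi_0$ therefore fulfills (a) with $(k,\eta-z)$. Now (2.4) gives

$$0\le|\hat r_{H'}-\pi_0(0)|\le2(S_{H'}+\eta-z).$$

In particular, $e_1<z\le S_{H'}+\eta$. With (4.8) we get
$$|\hat r_{H'}-\hat r_{H,H'}|\le12S_{H'}+16\eta.$$
This completes the proof of (4.3).

**Summing over the windows.** Let $\gamma>2d^2$. Splitting the values of $\zeta$ dyadically and using (3.1), we find that $\sum_{H'\in\mathcal H}\zeta(H,H')^{-\gamma}\le C$, uniformly in $n$ and $H$. Hence (4.3) implies

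$$P\big(\Delta_H>C(\omega_H+\tau+\eta)\big)\le C(\sigma_H/\tau)^{\alpha\gamma}.$$

Next take $\pi\in\Pi_p$ with $|r-\pi|\le\omega_H$ on $W_H$. Apply Lemma 1 to $W_H$ with $e=\omega_H$, $z=\tau$ and $\lambda=n|W_H|\tau^\alpha/C_0$, and recall that $M_H\le a+\omega_H$. Outside an event of probability $C\exp(-c(\tau/\sigma_H)^\alpha)$, both $S_H$ and $|\hat r_H-r(0)|$ are then at most $C(\omega_H+\tau+\eta)$. By (4.2),

$$P\big(|\hat r-r(0)|>C(\omega_H+\tau+\eta)\big)\le C(\sigma_H/\tau)^{\alpha\gamma},\qquad\sigma_H\le\tau\le1.\tag{4.9}$$

We always have $|\hat r-r(0)|\le25L$. For $q<\alpha\gamma$ we can therefore integrate (4.9), and bound the $q$-th moment of $\eta$ by Theorem 1. This gives
$$\big(E|\hat r-r(0)|^q\big)^{1/q}\le C(\omega_H+\sigma_H),\qquad H\in\mathcal H.$$

Finally, since $\mathcal H$ is maximal, each admissible $H$ has some $H'\in\mathcal H$ with $\zeta(H,H')\le2$. Then $\omega_{H'}\le\omega_{2H}$ and $\sigma_{H'}\le2^{d/\alpha}\sigma_H$. This proves the oracle inequality.

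**Theorem 2** *Let Assumptions G, F$_\alpha$ and L hold. Let $q\ge1$ and $k>6(\nu+1)\max(2d^2,q/\alpha)$. Then*
$$\big(E|\hat r-r(0)|^q\big)^{1/q}\le C\inf_H\Big(\omega_{2H}+(n\det H)^{-1/\alpha}\Big),$$
*where the infimum is over all admissible bandwidth matrices.*

**Hölder classes with unknown axes.** Theorem 2 involves no smoothness class. To obtain rates we add the following condition.

**Assumption R$_\beta$** *For some $1\le l\le d$ and orthonormal vectors $\vartheta_1,\dots,\vartheta_l$,*
$$r(u)=r_0(\vartheta_1^\top u,\dots,\vartheta_l^\top u),\qquad u\in\mathcal X.$$
*In its $j$-th argument, the function $r_0$ on $\mathbb R^l$ has $\lceil\beta_j\rceil-1$ derivatives, where $\beta_j>0$. The last of them is Hölder in that argument with exponent $\beta_j-\lceil\beta_j\rceil+1$ and constant $L$. We write $1/\beta=\sum_j1/\beta_j$.*

Set $\psi_n=n^{-\beta/(\alpha\beta+1)}$. Let $H$ have eigenvalue $\psi_n^{1/\beta_j}$ in direction $\vartheta_j$, and eigenvalue 1 on the orthogonal complement. Then $\det H=n^{-1/(\alpha\beta+1)}$, so $H$ is admissible for large $n$, and $\sigma_H=\psi_n$.

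Interpolate $r_0$ in one argument after the other, with degree $\lceil\beta_j\rceil-1$ and equispaced nodes, on a box with edges $4\psi_n^{1/\beta_j}$. Each interpolation operator is bounded in the supremum norm and changes $r_0$ by at most $C\psi_n$. Hence $\omega_{2H}\le C\psi_n$, provided the total degree is at most $p$.

**Theorem 3** *Let the conditions of Theorem 2 hold, and let Assumption R$_\beta$ hold with $\sum_j(\lceil\beta_j\rceil-1)\le p$. Then*
$$\big(E|\hat r-r(0)|^q\big)^{1/q}\le Cn^{-\beta/(\alpha\beta+1)}.$$

The estimator depends on the model only through the integers $p$ and $k$. For $l=1$ we have a single-index model, and the rate is that of a one-dimensional regression with known smoothness. By (4.9), the rate holds in probability for every $\alpha>0$ as soon as $k>12(\nu+1)d^2$. The values of $m$, $k$ and $\kappa$ were chosen to keep the proofs short and are not recommendations for practice.

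**Dependence between error and covariate.** Independence entered only through the tail bounds of Assumption F$_\alpha$. Theorems 1–3 remain true if these bounds hold conditionally on $X$, with $a$, $\alpha$, $c_0$ and $c_1$ not depending on $X$.

## 5 Lower bounds

Let $X$ be uniform on $\mathcal X$, and let $c_0\le1/4$ and $L\ge2$. Consider the error density

$$f(y)=\frac\alpha2(1-|y|)^{\alpha-1},\qquad|y|<1,$$

with $\alpha\ne2$. We use two-point arguments in the manner of Lepski (1990) and Brown and Low (1996). For minimax bounds on boundaries see Härdle, Park and Tsybakov (1995) and Hall and Van Keilegom (2009).

Let $|t|\le\delta\le1/4$. For $|y|\le1-2\delta$ we have $|f(y-t)-f(y)|\le C\delta(1-|y|)^{\alpha-2}$. Hence

$$\int_{|y|\le1-2\delta}\frac{(f(y-t)-f(y))^2}{f(y)}\,dy\le C\delta^{\min(\alpha,2)},\qquad\int_{|y|>1-2\delta}f(y-t)\,dy\le C\delta^\alpha.\tag{5.1}$$

Let $P_0$ be the law of the sample for $r=0$. Let $P_1$ be its law for a function $r$ that fulfills R$_\beta$ with given axes, has $|r|\le r(0)=\delta$, and vanishes outside a subset of $\mathcal X$ of volume $C\delta^{1/\beta}$. A product of smooth bumps of widths $C\delta^{1/\beta_j}$, multiplied by $\delta$, has these properties.

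Let $\Omega$ be the event that no observation with covariate in this subset has $|Y_i|>1-2\delta$. By (5.1), $P_1(\Omega^c)\le Cn\delta^{\alpha+1/\beta}$. Also by (5.1), the likelihood ratio restricted to $\Omega$ has second moment at most $(1+C\delta^{\min(\alpha,2)+1/\beta})^n$ under $P_0$. For an estimator $\tilde r$ and the event $\Gamma=\{|\tilde r|\ge\delta/2\}$, the Cauchy–Schwarz inequality gives

$$P_1(\Gamma)\le Cn\delta^{\alpha+1/\beta}+P_0(\Gamma)^{1/2}\exp\big(Cn\delta^{\min(\alpha,2)+1/\beta}\big).\tag{5.2}$$

For $\alpha<2$, take $\delta=c\psi_n$ with $c$ small. Then $P_0(\Gamma)\ge1/4$ or $P_1(\Gamma)\le3/4$. This proves part (i) of Theorem 4 below.

For $\alpha>2$, take $\delta=c(\log n/n)^{\beta/(2\beta+1)}$. Suppose the risk at $r=0$ is $O(n^{-\xi-\beta/(2\beta+1)})$ for some $\xi>0$. Then $P_0(\Gamma)=O(n^{-q\xi})$. For $c$ small, depending on $\xi$, both terms in (5.2) tend to zero. This proves part (ii).

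Now let $\alpha<2$, and suppose that smoothness is assumed only at the point of estimation, as in Müller and Wefelmeyer (2010):

$$|r(u)-r(0)|\le L\|u\|^{\beta_0},\qquad u\in\mathcal X,\tag{5.3}$$

with $0<\beta_0\le1$. A rough regression function can then pass for a part of the error. Wang, Brown, Cai and Levine (2008) use this device for variance estimation.

Let $P_0$ now belong to $r=0$ and the error density
$$f_0(y)=\tfrac12\big(f(y-\delta)+f(y+\delta)\big),$$
which fulfills F$_\alpha$ with $a=1+\delta$. As alternatives, take the error density $f$ and let $r=\delta$ on the ball $\|u\|^{\beta_0}\le2\delta$. Outside the ball let $r=\pm\delta$, with independent fair signs on the cubes of a fine grid. All these functions fulfill (5.3).

As the mesh tends to zero, so does the probability that two covariates share a cube. The mixture of the alternatives therefore converges in total variation to a product law $P_1$. Under $P_1$, the response has conditional density $f(\cdot-\delta)$ on the ball and $f_0$ elsewhere.

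We have $f(\cdot-\delta)\le2f_0$ everywhere, and $f_0\ge cf$ for $|y|\le1-2\delta$. By (5.1), the $\chi^2$-divergence of $f(\cdot-\delta)$ from $f_0$ is thus at most $C\delta^\alpha$. Hence

$$P_1(\Gamma)\le P_0(\Gamma)^{1/2}\exp\big(Cn\delta^{\alpha+d/\beta_0}\big).$$

Taking $\delta=c(\log n/n)^{\beta_0/(\alpha\beta_0+d)}$ and arguing as for (ii), we obtain part (iii).

**Theorem 4** *Let $X$ be uniform on $\mathcal X$, $c_0\le1/4$, $L\ge2$ and $q\ge1$. Call $(E|\tilde r-r(0)|^q)^{1/q}$ the risk of an estimator $\tilde r$, and let Assumption L hold throughout.*

*(i) Let $\alpha<2$. The maximal risk of any estimator under R$_\beta$ is at least of order $n^{-\beta/(\alpha\beta+1)}$, even if the axes and exponents are known and the error density is known to be $f$.*

*(ii) Let $\alpha>2$, and let the error density be $f$. If the risk at $r=0$ is $O(n^{-\xi-\beta/(2\beta+1)})$ for some $\xi>0$, then the maximal risk under R$_\beta$ is at least of order $(\log n/n)^{\beta/(2\beta+1)}$.*

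*(iii) Let $\alpha<2$. If the risk at $r=0$ is $O(n^{-\xi-\beta_0/(\alpha\beta_0+d)})$ for some $\xi>0$, uniformly under F$_\alpha$, then the maximal risk under F$_\alpha$ and (5.3) is at least of order $(\log n/n)^{\beta_0/(\alpha\beta_0+d)}$.*

By (i), the rate in Theorem 3 is minimax for $\alpha<2$. In (ii) and (iii), the rates without the logarithm are attained when the smoothness class is known, by kernel estimators and by the local mid-range, respectively. An estimator with the corresponding rate on a smoother class meets the hypothesis at $r=0$, and so loses a logarithm on the rougher class.

For the densities $f$, the value $\alpha=2$ below which mid-ranges are faster than averages is therefore also the value below which pointwise adaptation is free. We have not determined the optimal rates at $\alpha=2$ itself.

## References

[1] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24:2524–2535.

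[2] Chichignoud, M. (2012). Minimax and minimax adaptive estimation in multiplicative regression: locally Bayesian approach. *Probab. Theory Related Fields* 153:543–586.

[3] Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42:488–499.

[4] Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli* 25:424–463.

[5] Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25:569–590.

[6] Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14:1150–1190.

[7] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39:1608–1632.

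[8] Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15:614–633.

[9] Härdle, W., Park, B. U. and Tsybakov, A. B. (1995). Estimation of non-sharp support boundaries. *J. Multivariate Anal.* 55:205–218.

[10] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42:1970–2002.

[11] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121:137–170.

[12] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

[13] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35:454–466.

[14] Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* 42:1–28.

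[15] Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* 155:201–229.

[16] Morozov, V. A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.* 7:414–417.

[17] Müller, U. U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with non-regular errors. *Comm. Statist. Theory Methods* 39:1619–1629.

[18] Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

[19] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36:646–664.
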